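# OPTIMAL LEAPFROGGING IN EVERY DIMENSION AND ON THE HEXAGONAL BOARD

Claude

*Autonomous unpublished manuscript*

A fixed number $p$ of identical pieces must be carried a long way by the shifts and jumps of Chinese checkers. We find the least number of moves, up to an additive constant, for every $p$ and every direction of travel, on the unbounded cubic board of every dimension and on the unbounded hexagonal board. On cubic boards the best speed is $2/3$ unless $p$ is 1, 2 or 4, as Auslander, Benjamin and Wilkerson conjectured in 1993. On the hexagonal board there is exactly one more exception: six pieces have top speed $5/7$. We also show that, for fixed initial and final formations, shortest trajectories on these boards keep the pieces a bounded distance apart, and one of them has turnpike form.

---

A turnpike theorem says that a long journey is best spent repeating a few efficient patterns of movement. It does not say which patterns these are. We identify them for the jumping games that prompted the theory of Benjamin (1990).

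The *cubic board* has sites $\mathbf Z^m$ and *steps* $\pm e_1,\dots,\pm e_m$. The *hexagonal board*, on which Chinese checkers is actually played, has sites $\mathbf Z^2$ and steps $\pm e_1,\pm e_2,\pm(e_1-e_2)$. Two sites are adjacent if they differ by a step, and $\|z\|$ is the least number of steps with sum $z$. A *placement* is a set of $p$ occupied sites.

A piece may *shift* to an adjacent vacant site. For a step $s$, it may *hop* from $x$ to $x+2s$ if $x+s$ is occupied and $x+2s$ is vacant. A *jump* is a succession of hops by one piece, and a *move* is a shift or a jump. Let $M(X,Y)$ be the least number of moves in a trajectory from $X$ to $Y$. A *gait* is a trajectory from a placement $X$ to a translate $X+z$. If it has $n$ moves, its *speed* is $\|z\|/n$.

Several gaits are classical. One piece shifting, or two pieces hopping over each other, have speed 1. So does the four-piece *serpent*
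$$\{0,\ e_i,\ e_i+e_j,\ 2e_i+e_j\},\qquad i\ne j,$$
which two jumps translate by $e_i+e_j$. Any $p\ge2$ pieces can form the *line* $\{0,2s,\dots,2(p-1)s\}$. Its rear piece shifts, jumps over all the others and shifts again, which translates the line by $2s$ at speed $2/3$.

Benjamin reports solutions by Castells and Goldman (1983) in one dimension and by Belur and Goldman (1985) for three pieces in the plane. He conjectured that gaits of speed $2/3$ are optimal on the planar cubic board when $p>4$. Auslander, Benjamin and Wilkerson (1993) proved that on cubic boards the speed never exceeds 1, with equality only for $p=1,2,4$. They conjectured that $2/3$ is the maximum for all other $p$ in every dimension. Miller and Benjamin (2021) proved this *optimal leapfrogging conjecture* for $p=3$, and for $p\ge5$ in the plane, leaving $m\ge3$ open. Bell (2009) studied related transfer problems on finite boards, including hexagonal ones.

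The hexagonal board has a further gait, which we have not seen described. Start from
$$\{(0,0),(1,0),(1,1),(2,1),(3,1),(4,1)\}$$
and make these seven moves:

1. $(0,0)\to(2,0)\to(2,2)\to(4,0)\to(4,2)$
2. $(1,0)\to(1,2)\to(3,0)\to(3,2)\to(5,2)$
3. $(3,1)\to(5,1)\to(5,3)$
4. $(5,3)\to(5,4)$
5. $(1,1)\to(3,1)\to(5,1)\to(5,3)\to(5,5)$
6. $(2,1)\to(3,1)$
7. $(3,1)\to(5,1)\to(5,3)$.

The result is the starting placement with its coordinates exchanged, translated by $(4,1)$. Seven mirrored moves complete a translation by $(5,5)$. The speed is $10/14=5/7$.

Our main result is that these gaits suffice. A symmetry of the board brings any $z$ to the form $z_1\ge\dots\ge z_m\ge0$, with $m=2$ on the hexagonal board. Table I defines $N_p(z)$ for such $z$, and we extend it by symmetry.

**Table I. The Cost $N_p(z)$ of a Displacement $z$**

| Pieces | Cubic board | Hexagonal board |
|---|---|---|
| $p=1,2$ | $\Vert z\Vert$ | $\Vert z\Vert$ |
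| $p=4$ | $\max\{\Vert z\Vert,\ z_1+\frac12\Vert z\Vert\}$ | $(4z_1+2z_2)/3$ |
| $p=6$ | $\frac32\Vert z\Vert$ | $(15z_1+13z_2)/10$ |
| all other $p$ | $\frac32\Vert z\Vert$ | $\frac32\Vert z\Vert$ |

**Theorem 1 (Leapfrogging Theorem).** *Let $X$ and $Y$ be placements of $p$ pieces on a cubic or hexagonal board. Then*
$$M(X,Y+z)=N_p(z)+O(1),$$
*where the constant depends only on the board, $X$ and $Y$.*

Since a gait can be repeated, every gait with translation $z$ has at least $N_p(z)$ moves. This proves the optimal leapfrogging conjecture.

Miller and Benjamin examine the moves in order of time. We sort them by where they end. Slice the board across the direction of travel. Some move must end in every slice, so a speed above $2/3$ requires many slices in which only one move ends. Such slices are bottlenecks, and a short list of their arrangements turns out to be impassable. Section 1 develops this argument. Sections 2 and 3 treat four and six pieces. Section 4 completes the proof and answers, for these games, two of Benjamin's closing questions.

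## 1. COUNTING MOVES LEVEL BY LEVEL

### 1.1. Levels and Stays

The *level* of a site is the sum $\varphi$ of its coordinates. The steps $e_i$ lead *forward* one level. Only the hexagonal board has steps within a level. On either board, $(a,b)$ denotes $ae_1+be_2$.

A jump *lands on* the last site of each of its hops, and *ends* on the last of these. By erasing loops, we assume that no jump visits a site twice. We use three facts throughout.

**(F1)** A move ends next to a site occupied just before it, and starts next to a site occupied just after it. For a shift, this site is the other end of the shift. For a jump, it holds the last or the first piece hopped. Hence a move raises the highest occupied level by at most one, and likewise the lowest.

**(F2)** The sites of a jump are congruent modulo 2. A jump therefore visits levels of one parity, and passes a level of the other parity only by hopping over a piece on it. A piece has at most two neighbors in any class modulo 2. So a jump hops over it at most once, between two sites determined by the class of the jump.

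**(F3)** Reversing time and negating all sites turns a trajectory into a trajectory. We call this *reversal*.

Fix a trajectory that starts with all pieces on levels at most 0 and finishes with all pieces above level $L$. Each move begins a *stay* of the moved piece, which lasts until that piece next moves. For $1\le l\le L$, let $n_l$ be the number of stays on level $l$. We call the word $n_1n_2\cdots n_L$ the *census*.

Number the moves in order. For $1\le l\le L+1$, let $H_l$ be the first move after which some piece is on level $l$ or above. For $0\le l\le L$, let $T_l$ be the last move before which some piece is on level $l$ or below. By (F1), move $H_l$ ends on level $l$ and move $T_l$ starts there. Thus $n_l\ge1$, and both sequences are strictly increasing. The piece moved at $T_l$ is the only one on levels at most $l$, and from $T_l$ on every move ends above level $l$. If $T_k=H_l$, all other pieces then lie strictly between levels $k$ and $l$.

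Call level $l$ *thin* if $n_l=1$, and let $x_l$ be the site of its stay. This site is occupied from $H_l$ until $T_l$. Consequently:

**(F4)** If level $l$ is thin and a move numbered in $[H_l,T_l)$ lands on $x_l$, that move is $H_l$.

For the rest of Section 1 we assume that $p\notin\{1,2,4\}$.

### 1.2. Consecutive Thin Levels

**Claim 1.** *Let the levels $k,\dots,l$ be thin, and at most three in number. Then $H_{l+1}<T_{k-1}$, so the pieces on $x_k,\dots,x_l$ are at rest from $H_{l+1}$ through $T_{k-1}$. Move $H_{l+1}$ ends with a forward hop over $x_l$, and $T_{k-1}$ begins with a forward hop over $x_k$.*

**Proof.** We prove the inequality by induction on the number $r$ of levels, starting from $r=0$. The moves $H_k,\dots,H_l$ precede $T_{k-1}$, which therefore ends above level $l$. So $H_{l+1}\le T_{k-1}$. If equality holds, then $p=r+1$ and the move rises $r+1$ levels. But $p\ne1,2,4$, and no move rises three levels. The statements about hops follow from (F1). ∎

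Thus consecutive thin sites differ by a forward step. If levels $l-1$ and $l$ are thin, the last hop of $H_{l+1}$ cannot start on $x_{l-1}$, so its direction is not $x_l-x_{l-1}$. When studying a pattern that begins with two thin levels, we may therefore translate, renumber the levels and permute coordinates so that
$$x_0=(0,0),\qquad x_1=(1,0),\qquad H_2\text{ ends on }(1,1).$$
Claims 2, 4, 5 and 6 use this normalization. The first hop of $T_0$ then lands on $(2,0)$.

**Claim 2.** *Let levels 0, 1 and 2 be thin.*

*(a) The first stay on level 3 is at $(2,1)$ and ends before $T_{-1}$. In particular, the census does not contain 1111.*

*(b) If $n_3=2$, the second stay is also at $(2,1)$, and lasts from before $T_0$ until $T_3$. The jumps $T_0$, $T_1$, $T_2$ land on $(2,2)$, $(1,2)$, $(3,1)$, respectively.*

**Proof.** (a) By Claim 1, both $H_3$ and $T_{-1}$ are jumps on odd levels from below level 0 to above level 2. Each first reaches level 3 by hopping over $x_2=(1,1)$ from a vacant site. On the hexagonal board this site can only be $(0,1)$. On the cubic board it was reached by hopping over $x_0$, so again it is $(0,1)$. Both jumps therefore land on $(2,1)$. Move $H_3$ finds nothing further to hop over and ends there. Since $H_3<T_{-1}$, this stay ends before $T_{-1}$, and so before $T_3$.

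(b) The jump $T_0$ cannot end on level 2, so it hops over a piece on level 3. This must be the second stay $v$, which then lasts until $T_3$. If $T_2$ were a shift, it would begin a third stay on level 3. So it starts with a hop over $v$, and $v$ is adjacent to $(1,1)$.

By Claim 1, $T_1$ lands on $(1,2)$. On the hexagonal board this leaves only $v=(2,1)$. On the cubic board the second hop of $T_0$ is over $v$, so $v$ is adjacent to $(2,0)$, and again $v=(2,1)$. The remaining landing sites follow from (F2). ∎

We need one further tool for each board.

**Claim 3 (Cubic Board).** *Let level $l+1$ be thin. Suppose that from some moment on, no move ends below level $l$, and level $l-1$ holds at most one piece. Then every site of level $l$ that is occupied at that moment, or is landed on later, is adjacent to $x_{l+1}$.*

**Proof.** Let $y$ be a site of level $l$ not adjacent to $x_{l+1}$. From the given moment on, it has at most one occupied neighbor, so no jump passes through it. A piece resting on $y$ cannot shift. If it jumps, it first hops backward over the piece on level $l-1$. To end on level $l$ or above it must hop over that piece again, contrary to (F2). So it never leaves, which is impossible. ∎

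When levels 0 and 1 are thin and $n_2=2$, the jump $T_{-1}$ visits odd levels and cannot end on level 1. Hence
$$T_{-1}\text{ hops over a piece on level 2, and }H_3\le T_{-1}.\tag{1}$$

**Claim 4 (Hexagonal Board).** *Let levels 0 and 1 be thin, and let level 2 have exactly two stays, first $u$ at $(1,1)$ and then $v$.*

*(a) If $u$ ends before $T_{-1}$, then $v$ is also at $(1,1)$, and lasts from before $T_{-1}$ until $T_2$. Moreover, $T_{-1}$ lands on $(2,1)$ and $T_1$ lands on $(1,2)$.*

*(b) Otherwise, the first move after $H_2$ to end on a nonnegative level is $H_3$, and it ends on $(2,1)$. In particular, $v$ begins after $H_3$.*

**Proof.** (a) The piece in (1) is $v$, which must last until $T_2$. Move $T_1$ cannot end on level 2, so it starts with a hop over $v$. Thus $v$ is at $(2,0)$ or $(1,1)$, and $T_0$ lands on the former. The landing sites follow, since $T_{-1}$ cannot pass through $x_1$.

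(b) The pieces on $(0,0)$, $(1,0)$ and $(1,1)$ are at rest after $H_2$ through $T_{-1}$, and no further move ends on level 0 or 1. Both forward hops over $(1,0)$ are blocked, and so is one forward hop over $(1,1)$. While these are the only pieces on levels 0, 1 and 2, a piece from below can therefore get past only by the hop $(0,1)\to(2,1)$. Some piece does so by move $T_{-1}$, and the first to do so must stop on $(2,1)$. ∎

### 1.3. Impassable Patterns

**Claim 5.** *The census contains neither 1121 nor 1211.*

**Proof.** By reversal, it suffices to exclude $n_0n_1n_2n_3=1121$. We show that this forces $p=4$.

*Cubic board.* Claim 3 applies with $l=2$ from just before $T_{-1}$. Since $T_0$ lands on $(2,0)$, we have $x_3=2e_1+e_j$ for some $j$. The first hop of $T_{-1}$ lands on some $e_k$ with $k\ne1$. Its second hop is over a site $w=e_k+e_i$, which is adjacent to $x_3$. This forces $k=j$ and $i=1$, so the second hop lands on $x_3$. By (1) and (F4), $T_{-1}=H_3$.

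The other pieces are then on levels 0, 1 and 2. Any piece on level 2 arrived before $H_3$, and hence by a hop over $x_1$. It is also adjacent to $x_3$, so it is on $w$ or $(2,0)$. A hop to $(2,0)$ would have started on the occupied site $x_0$. So $p=4$.

*Hexagonal board.* In case (a) of Claim 4, $T_2$ hops from $(1,1)$ over $x_3$, so $x_3$ is $(2,1)$ or $(1,2)$. Move $T_1$ lands on the latter after $H_3$, so $x_3=(2,1)$. By (F4), $T_{-1}=H_3$, and $p=4$.

In case (b), the piece on $x_3=(2,1)$ closes the only passage found in the proof of Claim 4. Since the piece moved at $T_{-1}$ does get past, we again have $T_{-1}=H_3$ and $p=4$. ∎

**Claim 6.** *Suppose that $n_0\cdots n_4=11122$.*

*(a) On the hexagonal board, each stay on level 4 is at $(2,2)$ or $(3,1)$.*

*(b) If levels 5 and 6 are thin, then the board is hexagonal, $p=6$, and $x_5=(4,1)$.*

**Proof.** By Claim 2(b), exactly four pieces lie on levels at most 3 just before $T_0$. Hence $p\ge5$ and $H_4<T_0$. From $T_0$ on, no move ends below level 4. So $T_1$ hops over a piece on level 4, and $H_5\le T_1$. Let $u$ and $v$ be the first and second stays on level 4.

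(a) By (F1), $u$ is adjacent to $(2,1)$, so it is at $(2,2)$ or $(3,1)$. Moves $T_0$ and $T_2$ land on these sites, so $u$ ends before $T_2$. Just after $T_3$, some neighbor of $(2,1)$ on level 4 is occupied. This stay is $v$, and it lasts until $T_4$.

(b) We first show that $T_1$ lands on $(3,2)$. On the hexagonal board this follows from (a), because $T_1$ cannot pass through $(2,1)$. On the cubic board, apply Claim 3 with $l=4$ from just before $T_0$. Both $(2,2)$ and $(3,1)$ are adjacent to $x_5$, so $x_5=(3,2)$. The second hop of $T_1$ is over a common neighbor of $(1,2)$ and $(3,2)$, and hence lands on $(3,2)$.

Next we exclude $x_5=(3,2)$ on either board. It would give $T_1=H_5$ by (F4). Since $p\ge5$, both $u$ and $v$ would be in progress at that move, and $p=5$. Their sites are $(2,2)$ and $(3,1)$ in some order. On the cubic board this holds because they are adjacent to $(2,1)$ by (F1) and to $x_5$ by Claim 3.

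The piece on $(3,1)$ must leave before $T_2$, so the one on $(2,2)$ remains until $T_4$. The other three pieces wait for $T_2$, $T_3$ and $T_5$. Thus the move after $T_1$ starts from $(3,1)$. It cannot end below level 6, so it is $H_6$, and $x_6=(3,3)$ by (F2). The jump $T_2$ must also pass level 5, and it belongs to the same class modulo 2. It therefore lands on the occupied site $x_6$, a contradiction.

So the board is hexagonal and $x_5\ne(3,2)$. Since $T_4$ hops from $v$ over $x_5$, the site $x_5$ is the forward neighbor of $v$ other than $(3,2)$. A hop from $(2,1)$ over $v$ would land there. Hence $T_3$ is a shift, and it begins the stay $v$.

The piece that $T_1$ hops over on level 4 is therefore $u$. This stay is in progress during $T_0$, so it is at $(3,1)$. Move $H_5$ ends next to it, so $x_5=(4,1)$. Now $T_0$ cannot end on level 4, which gives $H_6\le T_0$. Both $H_6$ and $T_0$ hop forward over $(4,1)$ while $(3,1)$ is occupied, so both land on $(4,2)$. Thus $x_6=(4,2)$ and $T_0=H_6$. At this move, levels 1 through 5 hold one piece each. So $p=6$. ∎

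### 1.4. The Two-Thirds Bound

**Theorem 2 (Crossing Theorem).** *Let $p\notin\{1,2,4\}$ on a cubic board, or $p\notin\{1,2,4,6\}$ on the hexagonal board. If a trajectory carries all pieces from levels at most 0 to levels above $L$, then at least $3(L-1)/2$ of its moves end on levels $1,\dots,L$.*

**Proof.** Give level $l$ the score $2n_l-3$. We must show that the total score is at least $-3$.

Call a maximal block of two or more thin levels a *run*. By Claim 2 it is a *pair* or a *triple*, with score $-2$ or $-3$. Let $W$ be the part of the census between two successive runs. It consists of blocks of entries at least 2, separated by single 1's. Each block scores at least 1. By Claim 5, neither the first nor the last block is a single 2, so these score at least 2. It follows that $W$ scores at least 3 unless $W=22$.

If $W=22$, it scores 2, and both neighboring runs are pairs by Claim 6(b) and reversal. In every case, $W$ cancels half the negative score of each neighboring run.

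The parts before the first run and after the last have nonnegative scores, since each 1 there can be matched with a neighboring larger entry. Only two half-runs are left uncancelled, and together they score at least $-3$. If there is no run, the total is at least $-1$. ∎

**Remark.** The planar proof of Miller and Benjamin begins by showing that, for $p>4$, four consecutive moves cannot each raise both the lowest and the highest level. This fails in three dimensions. Place the serpent on $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, $(2,1,0)$, and add pieces on $(2,1,1)$, $(1,2,1)$, $(2,2,1)$, $(3,1,1)$. Each serpent piece in turn can then advance by $(2,2,2)$ in one jump.

## 2. FOUR PIECES

Here we use the ascents and the parity observation of Miller and Benjamin, for two linear functions at once. Let $\xi$ be the first coordinate, and let $f$ be $\varphi$ or $\xi$. The *gain* $\Delta_f$ of a move is the increase in $\max f+\min f$, taken over the pieces. By (F1), $\Delta_f\le2$. A move with $\Delta_f=2$ is an *$f$-ascent*.

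Suppose $p\ge2$, and let $t$ and $h$ be the least and greatest occupied values of $f$. An $f$-ascent is a jump from $t$ to $h+1$ by the only piece with value $t$. It needs pieces with values $t+1,t+3,\dots,h$. Thus the width $h-t$ is odd before and after it. Since a gain has the same parity as the change in width, the gains $\Delta_f$ of the moves between two $f$-ascents have an even sum.

**Claim 7.** *Let $p=4$, and let two consecutive moves be $f$-ascents. Before them, the pieces occupy sites $a,b,c,d$ with consecutive values of $f$, and $b-a$ and $c-b$ are different steps. If $f=\varphi$, neither move is a $\xi$-ascent, and on the cubic board $\{a,b,c,d\}$ is a translate of a serpent.*

**Proof.** The two jumps require every value from $t$ to $h$ to be occupied, with $t$ and $t+1$ occupied once each. The number of these values is even, so it is four. The first jump begins over $b$ and the second over $c$. The site $2b-a$ is vacant, so $c-b\ne b-a$.

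Let $f=\varphi$, $b-a=e_i$ and $c-b=e_j$. The first jump ends on a site $a'=d+e_k$. The second ends with a hop over $a'$, and hence on $a'+e_i$ by (F2). That hop does not start on $d$, so $k\ne i$. For the first move to be a $\xi$-ascent we would need $i=k=1$. For the second we would need $j=i=1$. Both are impossible.

On the cubic board each jump has exactly two hops. So $a'=a+2e_i+2e_k$ and $b+2e_j=a'-e_i$. This gives $k=j$ and $d=a+2e_i+e_j$. ∎

**Theorem 3.** *Every trajectory of four pieces with $n$ moves satisfies*
$$\sum(\Delta_\varphi+\Delta_\xi)\le3n+1\quad\text{on the hexagonal board,}$$
$$\sum(\Delta_\varphi+2\Delta_\xi)\le4n+2\quad\text{on a cubic board.}$$

**Proof.** The hexagonal symmetry $(a,b)\mapsto(a+b,-b)$ exchanges $\varphi$ and $\xi$. By Claim 7, the move following an ascent of both kinds is therefore an ascent of neither kind. So each term equal to 4, unless it is last, is followed by a term at most 2. This proves the first inequality.

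On a cubic board only one step increases $\xi$. By Claim 7, two $\xi$-ascents are never consecutive. After a $\xi$-ascent, the $\xi$-width is odd and the maximum of $\xi$ is attained once. No serpent has both properties. So a $\xi$-ascent is not immediately followed by two $\varphi$-ascents, and by reversal it is not immediately preceded by two.

The term of a $\xi$-ascent is $4+\Delta_\varphi$, and we call this $\Delta_\varphi$ its *excess*. Every other term is at most 4. We show that the moves between two successive $\xi$-ascents have a total shortfall from 4 of at least the average of the two excesses. This suffices, because each excess is at most 2.

An intervening move with $\Delta_\xi\le0$ has shortfall at least 2. Otherwise every intervening move has $\Delta_\xi=1$ and shortfall $2-\Delta_\varphi$, and their number is even and positive. The first two have total shortfall at least 1, and so do the last two.

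The shortfall is thus at least 2, unless there are exactly two moves, one a $\varphi$-ascent and one with $\Delta_\varphi=1$. In that case neither $\xi$-ascent is a $\varphi$-ascent. Claim 7 excludes the one next to the $\varphi$-ascent, and parity excludes the other. Both excesses are then at most 1, and the shortfall is 1. ∎

## 3. SIX PIECES ON THE HEXAGONAL BOARD

In this section $p=6$ and the board is hexagonal. Claims 1, 2, 4, 5 and 6 apply, with $e_1$ and $e_2$ exchanged where necessary. We refine the census by following the first coordinate $\xi$ from one thin site to the next.

### 3.1. Gaps and Their Slack

Count the initial positions as stays. The *parent* of any later stay is the stay supplied by (F1): the mover's previous stay for a shift, or that of the last piece hopped for a jump. A parent is adjacent to its child and began earlier.

Let $l<l'$ be successive thin levels. The $k=l'-l-1$ levels between them form a *gap*, which we name by its census entries. Let $\nu$ be the number of stays in it. Following parents back from $x_{l'}$ leads through levels below $l'$ to $x_l$. This gives a *chain* from $x_l$ to $x_{l'}$ through distinct stays of the gap, in the order in which they began.

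The chain has at most $\nu+1$ steps, so the *slack*
$$\sigma=\nu+1-\xi(x_{l'}-x_l)$$
is nonnegative. Each stay of the gap that the chain omits contributes at least 1 to $\sigma$. So does each step of the chain that fails to increase $\xi$.

For $k\ge1$, say that a run *meets* the gap *with* $e_i$ if it borders the gap and its step nearest the gap is $e_i$.

**Claim 8.**

*(a) The gap $(2)$ has $\sigma\ge1$.*

*(b) A gap met by a run with $e_1$ has $\sigma\ge1$.*

*(c) A gap $(2,\dots,2)$ met by a run has $\sigma\ge1$. If the run meets it with $e_1$, then $\sigma\ge2$.*

*(d) A gap $(2,2)$ met by a triple has $\sigma\ge2$. If the triple meets it with $e_1$, then $\sigma\ge3$. If, in addition, a run meets the other side, then $\sigma=5$.*

*(e) Suppose that triples meet a gap with $e_1$ on both sides. If the gap is $(2,\dots,2)$ with $k\ge3$, then $\sigma\ge4$. If it is $(3)$, then $\sigma\ge3$.*

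**Proof.** Reversal preserves slack, so in (b), (c) and (d) we assume that the run in question lies below the gap.

(a) Take $l=0$ and $x_0=(0,0)$. If $\sigma=0$, the chain is
$$x_0,\qquad u=(1,0),\qquad v=(2,-1),\qquad x_2=(3,-1).$$
Move $T_1$ starts next to $x_2$, so $v$ lasts until $T_1$. By (F1) and Claim 1, $T_0$ begins with a hop over $u$. It cannot end on $x_2$, by (F2), so $H_3<H_4\le T_0$. Thus $u$ and $v$ are both at rest during $H_3$.

The last hop of $H_3$, which is over $x_2$, must then start from $(3,-2)$. No stay is there, so an earlier hop led to that site. The only candidate is the hop over $v$ from the occupied site $(1,0)$. This is a contradiction.

(b) The earliest stay in the gap is at $x_l+e_2$. The chain either omits it or begins with the step $e_2$.

(c) Claim 5 gives $k\ge2$. Let $u$ and $v$ be the stays on level $l+1$, in order, and let $w$ be the first stay on level $l+2$. Then $u$ is at $x_l+e_j$, where $e_j$ is not the meeting step. We show that $\sigma\ge2-\xi(e_j)$.

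By Claim 4, either $v$ has the same site as $u$, or it begins after $w$. In the first case, the chain takes at most $\nu-1$ steps after its last visit to that site, and the bound follows. In the second case, a chain that begins with $v$ omits both $u$ and $w$. A chain that begins with $u$ gets $1-\xi(e_j)$ from its first step. It gets at least 1 more, because it omits $v$ or $w$, or else steps down a level between $w$ and $v$.

(d) Let $e_j$ again be the forward step other than the meeting step. By Claims 2(b) and 6(a), $x_{l'}-x_l$ is a sum of three forward steps, one of which is $e_j$. If another run follows the gap, Claim 6(b) shows that the sum is $3e_j$. Since $\nu+1=5$, all three statements follow.

(e) Consider first $(2,\dots,2)$. By Claim 2(b) and reversal, both stays on its first level are at $x_l+e_2$, and both on its last level are at $x_{l'}-e_2$. Part of the chain joins these two sites in at most $\nu-3$ steps. So $\sigma\ge4$.

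For the gap $(3)$, take the lower triple to be $(0,0),(0,1),(1,1)$. Suppose that $\sigma\le2$, that is, $\xi(x_4)\ge3$. By Claim 2(a), the first stay on level 3 is at $(1,2)$ and ends before $T_{-1}$. It is not adjacent to $x_4$. By reversal, the stay ended by $T_3$ is at $x_4-e_2$ and begins after $H_7$. It is not adjacent to $x_2$.

By (F1), the remaining stay is therefore adjacent to both $x_2$ and $x_4$, and it is in progress just before $H_4$ and just after $T_2$. So it is at $(2,1)$, and $x_4=(3,1)$. The jump $T_0$ cannot end on level 2, so $H_4\le T_0<T_2$. Hence $T_2$ hops over $(2,1)$ onto the occupied site $x_4$, a contradiction. ∎

### 3.2. The Lower Bound

**Theorem 4.** *Fix placements $X,Y$ of six pieces on the hexagonal board. For $z_1\ge z_2\ge0$,*
$$M(X,Y+z)\ge(15z_1+13z_2)/10-O(1).$$

**Proof.** Consider a trajectory with $n$ moves. Translate it so that the highest level of $X$ is 0, and let the lowest level of $Y+z$ be $L+1$. Then $L=\varphi(z)+O(1)$. If no level is thin, $n\ge2L$ and we are done. Otherwise we must bound from below the *surplus*
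$$20n-26\varphi(z)-4\xi(z).$$
We split it into parts at the thin sites, assigning each move to the level on which it ends.

Let $l$ be the first thin level, and let $n'$ moves end on levels at most $l$. Then $n'\ge2l-1$, and parents lead from $x_l$ back to $X$ in at most $n'$ steps. The initial part of the surplus is therefore at least $16n'-26l-O(1)$, which is bounded below. By reversal, so is the part beyond the last thin level.

A gap, together with the thin level above it, contributes
$$S=20(\nu+1)-26(k+1)-4(\nu+1-\sigma)=16\nu-26k-10+4\sigma.$$
For $k=0$ this is $-10$ if the step is $e_1$, and $-6$ if it is $e_2$. We charge these deficits to the gaps on the two sides of each run:

- A pair with step $e_1$ charges 5 on each side.
- A pair with step $e_2$ charges 3 on each side.
- A triple charges 5 on the side it meets with $e_2$, and 11 on the side it meets with $e_1$.

Call a charge of 11 *heavy*. A gap with zero, one or two heavy charges owes at most 10, 16 or 22, respectively. At most two charges fall outside all gaps. It remains to check that each gap with $k\ge1$ can pay.

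*The gap $(2)$.* Here $S=4\sigma-4\ge0$ by Claim 8(a). By Claim 5 it owes nothing.

*The gap $(2,2)$.* Here $S=2+4\sigma$. If there is a heavy charge, Claim 8(d) gives $S\ge14$, and gives $S=22$ when there is a second charge. Suppose there is none. If some charge is 5, then $S\ge10$ by Claim 8(c) or (d). If the only charges are 3's, then $S\ge6$ by Claim 8(c).

*The gaps $(2,\dots,2)$ with $k\ge3$.* Here $S\ge8+4\sigma$. If the gap owes anything, Claim 8(c) and (e) give $S\ge12$, 16 or 24 for zero, one or two heavy charges.

*The gap $(3)$.* Here $S=12+4\sigma$. Claim 8(b) and (e) again give $S\ge12$, 16 or 24.

*All other gaps.* Either $k=1$ and $\nu\ge4$, or $k\ge2$ and $\nu\ge2k+1$. So $S\ge18+4\sigma$, and Claim 8(b) gives $S\ge22$ when there is a heavy charge. ∎

## 4. TURNPIKE TRAJECTORIES

### 4.1. Proof of Theorem 1

By symmetry assume $z_1\ge\dots\ge z_m\ge0$, so that $\|z\|=\varphi(z)$.

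Fact (F1) gives $M(X,Y+z)\ge\|z\|-O(1)$ for every $p$. Along any trajectory from $X$ to $Y+z$, the gains $\Delta_f$ sum to $2f(z)+O(1)$. Theorem 3 therefore supplies the remaining lower bounds for $p=4$. Theorem 4 covers six pieces on the hexagonal board, and Theorem 2 covers all other $p\ge3$.

For the upper bounds we join gaits as in Benjamin (1990). Shifts alone can turn any placement into any other. Changing formation, or correcting a bounded error in position, thus costs $O(1)$ moves. So it suffices to write $z$, up to a bounded error, as a nonnegative combination of the translations of finitely many fixed gaits.

One or two pieces travel along each $e_i$ at unit cost. The line gives cost $\frac32\|z\|$ for every $p\ge2$.

For four pieces on a cubic board, repeatedly subtract 1 from the two largest coordinates of $z$ while both are positive. The quantity $2\max_i z_i-\sum_i z_i$ is unchanged, unless three coordinates tie for the maximum, in which case it becomes at most 1. The remainder is therefore some $re_i$ with $r\le\max\{1,\,2z_1-\|z\|\}$. Use serpents for the subtracted vectors, grouped by direction, and the line for the remainder. The cost is $\|z\|+r/2+O(1)\le N_4(z)+O(1)$.

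On the hexagonal board, a reflected serpent advances by $(2,-1)$ in two moves. The identity
$$z=\tfrac13(z_1+2z_2)\,(1,1)+\tfrac13(z_1-z_2)\,(2,-1)$$
gives cost $(4z_1+2z_2)/3$ for four pieces. Six pieces use the fourteen-move gait for $(z_2,z_2)$ and the line for the rest. Their cost is
$$\tfrac{14}{5}z_2+\tfrac32(z_1-z_2)=(15z_1+13z_2)/10.\qquad∎$$

### 4.2. Finiteness and Exact Optimality

Benjamin asked when finitely many formations suffice without loss of optimality, and when an exactly optimal trajectory has turnpike form. Both properties hold here. The last step below is a standard exchange of cycles; compare Kopczyński and To (2010).

**Theorem 5.** *Fix placements $X,Y$ of $p$ pieces on a cubic or hexagonal board. There is a constant $D$ such that, for every $z$:*

*(a) every placement on every shortest trajectory from $X$ to $Y+z$ has diameter at most $D$;*

*(b) some shortest trajectory consists of at most $m$ stretches, each repeating one gait of at most $D$ moves, together with at most $D$ other moves.*

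**Proof.** (a) A move involves only sites within distance $2p$ of its start. Put $K=12p$. Choose $D_0$ at least the diameters of $X$ and $Y$, and so large that any placement of greater diameter splits into two nonempty groups too far apart to interact within $K$ moves.

Consider a segment of $k$ moves in a shortest trajectory, whose end placements have diameter at most $D_0$ and whose other placements have greater diameter. Suppose a $\varphi$-ascent starts from one of the latter, with extreme levels $t$ and $h$. Then $h-t<2p$.

Take $j\le K$ moves beginning with this ascent. Let $j_1$ of them be made by a group that holds the highest level at their end. That level is at most $h+j_1$. The other group has a piece on a level at most $h+j-j_1$. So these moves have total gain at most $j+2p$.

Moves that are not ascents gain at most 1. Scanning the segment and cutting off a block of up to $K$ moves at each ascent, we find that its total gain is at most $7k/6+O(1)$. The same holds for every image of $\varphi$ under a symmetry of the board, and $\|\cdot\|$ is the maximum of these images. The end placements are therefore within distance $7k/12+O(1)$ of each other. By Theorem 1 they can be joined in $7k/8+O(1)$ moves. Hence $k$ is bounded, and so are the diameters.

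(b) By (a), a shortest trajectory is a walk in a fixed finite graph. Its nodes are formations, and its arcs are moves labeled by their translations. Mark the first visit to each node, and erase simple cycles between consecutive marks and after the last one. What remains is a walk of bounded length through the same nodes. Each erased cycle can be put back any number of times in one stretch.

There are finitely many simple cycles. So for some constant $B$, the translations of any $m+1$ of them satisfy a nontrivial integer relation with coefficients at most $B$ in absolute value. Suppose that $m+1$ cycles were each erased at least $B$ times. We may add the relation to their multiplicities or subtract it, without changing the endpoints. By optimality, neither operation changes the length, so the relation has coefficients of both signs. Add it repeatedly until one multiplicity falls below $B$.

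Continuing in this way leaves at most $m$ cycles with multiplicity $B$ or more. Enlarging $D$ completes the proof. ∎

## 5. RESEARCH DIRECTIONS

- Halma allows all eight king steps. Its forward steps satisfy the relation $(1,1)+(1,-1)=2(1,0)$, which opens passages absent from our boards. What replaces Table I?
- The constant in Theorem 2 is absolute, but the one in Theorem 1 depends on the two formations. Can it be found exactly for natural starting formations?
- Theorem 1 supplies enough optimal gaits to serve every direction. Can all optimal gaits be described? The cases of equality in the census are a natural starting point.
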